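\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}

\title{Private Top $r$ Sparsification Without a Shared Secret: The Order-Optimal Cost of Query-Free Reading for Long Subpackets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
In the schemes of Vithana and Ulukus for private federated learning (FL) with top $r$ sparsification, all users know the same secret permutation. This lets the databases send out the most frequently updated $r'$ fraction of the model, without receiving a query, at a reading cost of order $r'$. We ask what this downlink costs when the users share no secret. We consider a fixed number $N\geq3$ of databases that neither collude nor communicate, perfect privacy of the updates and of the model, zero-error decoding, and one round with $M\geq 2N^2/r$ users, where $r\leq1/2$. For arbitrarily long subpackets, we determine the minimum reading cost up to factors that depend only on $N$, in two ranges of the writing budget. If a user may upload more than $N(N-1)$ times the model size, the cost is of order $(r')^{1-1/(N-1)}$. If the budget is above $N(N-1)r$ and at most $N/6$ times the model size, the cost is of order $r'\min\{(Mr/r')^{1/(N-1)},(1/r')^{1/(N-2)}\}$. Thus, with many users, sparsifying the uplink costs the downlink exactly one database in the exponent. The schemes use nested coded caching, with subpackets whose length is doubly exponential in the number of subpackets. The converses hold for every subpacket length, for nonlinear schemes and for unlimited storage.
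\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{FL}, users train a common model by uploading updates computed on their own data. These updates can reveal the data \cite{leak}, and they are as large as the model. Secure aggregation \cite{secagg} and private read-update-write \cite{JJ,VU0} address the first problem. Top $r$ sparsification addresses the second: each user uploads a fraction $r$ of its update and downloads a fraction $r'$ of the model. The positions that a user selects depend on its data, so they have to be hidden along with the values.

Vithana and Ulukus \cite{VU0,VU} hide the positions from $N$ non-colluding databases by means of a secret permutation, which a coordinator gives to every user. The permutation also has a second function. Since all users apply the same one, the databases can count how often each permuted position was updated. They can then send out the most popular subpackets, which is the downlink rule suggested in \cite{VU}. Readers send no query, one set of answers serves all of them, and the reading cost is of order $r'$. However, a secret held by every participant is hard to keep. One user who discloses it to one database exposes the positions of all other users. Even if it is kept, the databases see how the sets selected by different users overlap.

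This leads to the question of this paper, which to our knowledge has not been studied: \emph{what does it cost to send the most popular subpackets if the users share no secret?} Privacy then implies that no database has any information on which subpackets are popular, and there is no query to direct it. One might expect that the whole model has to be sent. For instance, the recent sparse secure aggregation scheme of \cite{TZT} gives each user its own permutation, and its second phase communicates at the scale of the full model.

We show that the answer is a fractional power of $r'$, and that the power depends on whether the uplink is sparse. As an illustration, take $N=4$ databases that do not communicate, perfect privacy, zero error, long subpackets, small $r$ and sufficiently many users. The reading cost is of order $r'$ with the shared permutation. Without a shared secret, the minimum reading cost is of order $(r')^{2/3}$ if dense uploads are allowed, and of order $\sqrt{r'}$ if they are not. We give three schemes and two converses, which establish the corresponding orders for every fixed $N\geq3$, together with the dependence on the number of users.

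Our problem is an instance of homomorphic secret sharing, whose download rate is studied in \cite{FIKW}. The standard information theoretic schemes evaluate polynomials of degree less than $N$, and this degree cannot be raised under additive reconstruction \cite{BIW}. Popularity among many users is not such a polynomial. A closer relative is the generalized addressing function in the simultaneous messages model \cite{BGKL,PRS}. There, $d$ parties hold a table of $P$ bits, and each party misses one additive share of an address. A counting argument gives a lower bound of order $P^{1/d}$, while the protocol of \cite{AL} for $d=2$ and binary vector addresses uses about $P^{0.73}$ bits. We show that for long table entries the order $P^{1/d}$ is achievable, for every $d$ and every address function.

For $d=2$, our reading procedure is a reinterpretation of the coded caching scheme of Maddah-Ali and Niesen \cite{MAN}, in its version for linear functions \cite{Wan}. For larger $d$ we nest this scheme, in the spirit of Ambainis's recursion for private information retrieval \cite{Amb}. Our first converse adapts the counting argument of \cite{BGKL,PRS} to the popularity rule, using the device from \cite{BIW} of changing a secret while one share is kept fixed. Our second converse, which ties the reading cost to the writing cost, needs a different argument. We move a single user across the model and let the other users absorb its update at every stop, while the answers of one database stay unchanged. The absorbing step is a conditionally independent copy, as in \cite{ZY}.

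\section{Problem Formulation}\label{problem}

We write $[n]=\{1,\dotsc,n\}$ and measure entropies in $q$-ary units. All random variables take finitely many values. The model $W=(W_1,\dotsc,W_P)$ has $P$ subpackets $W_j\in\F_q^\ell$, so its size is $L=P\ell$. There are $N\geq3$ databases, which neither collude nor communicate. The numbers $k=Pr$ and $k'=Pr'$ are integers in $[P]$.

We consider one writing phase with $M$ users, followed by one reading phase. The input of user $u$ consists of a set $X_u\subseteq[P]$ of $k$ positions and a list $V_u\in(\F_q^\ell)^k$ of arbitrary values, possibly zero. Let $E_u$ be the $P\times k$ zero-one matrix that places the $i$th value at the $i$th smallest position of $X_u$. The updates, the new model and the popularity counts are
\begin{align}
\Delta_u=E_uV_u,\qquad W'=W+\sum_{u=1}^M\Delta_u,\qquad c_j=|\{u:j\in X_u\}|.
\end{align}

Initially, database $n$ stores $S_n$, where $(S_1,\dotsc,S_N)$ is drawn from a distribution that depends on $W$. The storage may have any size, and it includes any private or correlated randomness of the databases. User $u$ draws messages $(G_{u,1},\dotsc,G_{u,N})$ from a distribution that depends on $u$ and on its input, and sends $G_{u,n}\in\F_q^{U_n}$ to database $n$. A scheme must satisfy the following four conditions.

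\emph{Privacy of the values and positions:} For all $u$ and $n$, the distribution of $G_{u,n}$ does not depend on $(X_u,V_u)$.

\emph{Security of the model:} For all $n$, the distribution of $S_n$ does not depend on $W$.

\emph{No shared secret:} Given $W$ and the inputs, the tuple $(S_1,\dotsc,S_N)$ and the $M$ message tuples are mutually independent.

\emph{Correctness:} Readers send nothing. Database $n$ sends them an answer $A_n\in\F_q^{D_n}$, which is a function of $(S_n,G_{1,n},\dotsc,G_{M,n})$. For every $W$ and all inputs, with probability one, a fixed decoder maps $(A_1,\dotsc,A_N)$ to $(J,W'_J)$. Here, $J$ is a set of $k'$ positions with the largest counts. The scheme may break ties in any way.

The third condition is the one that separates our setting from \cite{VU}. Together with the first two, it implies that the entire view of a database is independent of the model and of all inputs jointly.

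\emph{Reading and writing costs:} As in \cite{VU}, the costs per reader and per user are normalized by the model size,
\begin{align}
C_R=\frac1L\sum_{n=1}^ND_n,\qquad C_W=\frac1L\sum_{n=1}^NU_n.
\end{align}
For fixed $N,P,M,r,r',q$ and a writing budget $w$, let $C_R^*(w)$ be the infimum of $C_R$ over all subpacket lengths $\ell$ and all schemes with $C_W\leq w$.

\section{Main Results}\label{main}

For an integer $d\geq1$ and $0<\rho\leq1$, define
\begin{align}\label{phi}
\phi_d(\rho)=d\rho^{1-1/d}-(d-1)\rho.
\end{align}
We also define
\begin{align}
\kappa_1=\left(\frac1{r'}\right)^{\frac1{N-1}},\qquad
\kappa_2=\min\left\{\left(\frac{Mr}{r'}\right)^{\frac1{N-1}},\left(\frac1{r'}\right)^{\frac1{N-2}}\right\}.
\end{align}

\begin{theorem}\label{ach}
Fix $N\geq3$ and $P,M,r,r',q$. For each row of Table~\ref{tab}, there are schemes satisfying the conditions of Section~\ref{problem} whose costs converge to the entries of that row as $\ell\to\infty$.
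\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
case & reading cost & writing cost & storage per database$/L$\\
\hline
1 & $N\phi_{N-1}(r')$ & $N(N-1)$ & $N-1$\\
\hline
2 & $\binom N2\phi_{N-2}(r')$ & $N(N-1)r$ & $\binom{N-1}2$\\
\hline
3 & $N(1+Mr)\phi_{N-1}\big(\frac{r'}{1+Mr}\big)$ & $N(N-1)r$ & $(N-1)(1+Mr)$\\
\hline
\end{tabular}
\caption{Limiting costs without a shared secret.}
\label{tab}
\end{table}

\begin{theorem}\label{conv}
Let $N\geq3$, $r\leq1/2$ and $Mr\geq2N^2$. For every $\ell$ and $q$, every scheme satisfying the conditions of Section~\ref{problem} has
\begin{align}\label{conv1}
C_R\geq\frac{r'\kappa_1}{4}.
\end{align}
If in addition $C_W\leq N/6$, then
\begin{align}\label{conv2}
C_R\geq\frac{r'\kappa_2}{240}.
\end{align}
\end{theorem}

Since $\phi_d(\rho)\leq d\rho^{1-1/d}$, and $1+Mr\leq2Mr$ when $Mr\geq1$, the two theorems give the following characterization.

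\begin{corollary}\label{cor}
Let $N\geq3$, $r\leq1/2$ and $Mr\geq2N^2$. Then,
\begin{alignat}{2}
\tfrac14\,r'\kappa_1&\leq C_R^*(w)\leq N^2\,r'\kappa_1,&\qquad&\text{if } w>N(N-1),\\
\tfrac1{240}\,r'\kappa_2&\leq C_R^*(w)\leq N^3\,r'\kappa_2,&&\text{if } N(N-1)r<w\leq N/6.\label{sparse}
\end{alignat}
\end{corollary}

\begin{remark}
In the range \eqref{sparse}, the order of the reading cost grows with the number of users until $Mr=(1/r')^{1/(N-2)}$. From then on it is $(r')^{1-1/(N-2)}$. In particular, three databases cannot sparsify both links. If $N=3$, $r\leq1/2$ and $Mr\geq\max\{18,1/r'\}$, then $C_W>1/2$ or $C_R\geq1/240$, however small $r$ and $r'$ are. Four databases can, since case 2 has limiting costs $C_W=12r$ and $C_R\leq12\sqrt{r'}$.
\end{remark}

\begin{remark}
Case 1 of \cite{VU} without segmentation has reading cost $2r'(1+\frac{\log_qP}N)/(1-\frac2N)$. By \eqref{conv1}, for fixed $N$ and many users, a cost linear in $r'$ is impossible without a shared secret, regardless of the storage and the writing cost.
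\end{remark}

\begin{remark}
The absence of a query is essential. If $N\geq4$ and a reader may first download the counts and then send queries, it can apply two-database private information retrieval \cite{CGKS} to each stored piece in case 2. This gives a reading cost of order $r'$.
\end{remark}

\begin{remark}\label{addr}
Theorem~\ref{ach} rests on Lemma~\ref{read} below, which applies to any selection rule. With $k'=1$, the lemma lets $d$ parties, each missing one of $z_1,\dotsc,z_d$, deliver entry $f(z_1,\dotsc,z_d)$ of a table of $P$ entries using $(dP^{1/d}-d+1+o(1))\ell$ symbols, for any function $f$. This is optimal within a factor $d$ for the worst $f$, by the argument of \cite{BGKL,PRS}. Indeed, let $P=K^d$ and let $f$ be a bijection from $[K]^d$ to $[P]$. The $K^{d-1}$ possible answers of each party together determine the table, so the total answer length is at least $K\ell$.
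\end{remark}

\begin{remark}
The schemes establish the information theoretic limit and are not practical as they stand, since their subpacket length is doubly exponential in $P$.
\end{remark}

\section{Proposed Schemes}\label{schemes}

\subsection{Reading at a Hidden Address}

All three schemes use the same reading procedure. We first illustrate it on two databases that hold three subpackets $w_j=(w_{j,1},w_{j,2},w_{j,3})$, $j\in[3]$. The reader knows $(z_1,z_2)$, with $z_1\in[3]$, and needs subpacket $f(z_1,z_2)$. Database 2 knows only $z_1$, and sends $w_{j,z_1}$ for all $j$. Database 1 knows only $z_2$. It computes the candidates $j_b=f(b,z_2)$ for $b\in[3]$, and sends
\begin{align}
w_{j_1,2}-w_{j_2,1},\qquad w_{j_1,3}-w_{j_3,1},\qquad w_{j_2,3}-w_{j_3,2}.
\end{align}
If $z_1=1$, the reader has the first symbol of every subpacket, and the first two differences complete $w_{j_1}$. The other values of $z_1$ are symmetric. The download is $6$ symbols instead of $9$. In the language of \cite{MAN}, database 2 sends the cache of user $z_1$, and database 1 sends the delivery message for all possible values of $z_1$ at once.

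With more databases, the cache need not be sent. The reader needs only a linear function of it, which the remaining databases can deliver in the same way.

\begin{lemma}\label{read}
Let $\mathcal Z$ be a finite set, let $1\leq k'\leq P_0$, and let $F:\mathcal Z^d\to\F_q^{k'\times P_0}$ be any function. Suppose that $d$ databases hold $w\in(\F_q^\ell)^{P_0}$, and that database $n$ knows all coordinates of $z\in\mathcal Z^d$ except $z_n$. There are answers of total length
\begin{align}
\big(\phi_d(k'/P_0)+o(1)\big)P_0\ell,\qquad\ell\to\infty,
\end{align}
from which a reader who knows $z$ can compute $F(z)w$. The answer lengths do not depend on $F$, $z$ or $w$.
\end{lemma}

\begin{proof}
If $d=1$, the database sends $w$, and $\phi_1=1$. Let $d\geq2$, $\rho=k'/P_0$ and $\mu=\rho^{1/d}$. Take $K\geq|\mathcal Z|$, embed $\mathcal Z$ in $[K]$, extend $F$ by zero, and put $t=\lceil\mu K\rceil$.

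Let $\Lambda^s$ be the $\F_q$-vector space with a basis vector $e_T$ for each $s$-subset $T$ of $[K]$. With $\sigma(b,T)=(-1)^{|\{a\in T:a<b\}|}$, define the wedge and contraction operators on $\bigoplus_s\Lambda^s$ by
\begin{align}
\varepsilon_be_T=\begin{cases}\sigma(b,T)e_{T\cup\{b\}},&b\notin T,\\0,&b\in T,\end{cases}
\qquad
\iota_be_T=\begin{cases}\sigma(b,T)e_{T\setminus\{b\}},&b\in T,\\0,&b\notin T.\end{cases}
\end{align}
They satisfy
\begin{align}\label{car}
\iota_a\varepsilon_b+\varepsilon_b\iota_a=\mathbf 1_{\{a=b\}}\,\mathrm{id}.
\end{align}
To see this, apply the left side to $e_T$. If $a=b$, one term is $e_T$ and the other is zero. If $a\neq b$, both terms vanish unless $a\in T$ and $b\notin T$, and in that case they have opposite signs.

Assume first that $\ell=\binom Kt^{d-1}$, and regard each $w_j$ as an element of $(\Lambda^t)^{\otimes(d-1)}$. A superscript $[n]$ means that an operator acts on the $n$th tensor factor. Operators on different factors commute. For $0\leq n\leq d-1$, $i\in[k']$ and $j\in[P_0]$, let
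\begin{align}
\Theta_{ij}^{(n)}&=\sum_{b_1,\dotsc,b_n\in[K]}F_{ij}(b_1,\dotsc,b_n,z_{n+1},\dotsc,z_d)\,\varepsilon_{b_1}^{[1]}\cdots\varepsilon_{b_n}^{[n]},\\
I^{(n)}&=\iota_{z_1}^{[1]}\cdots\iota_{z_n}^{[n]},\\
Y_i^{(n)}&=\sum_{j=1}^{P_0}\Theta_{ij}^{(n)}I^{(n)}w_j,
\end{align}
where empty products are the identity. Note that $Y^{(0)}=F(z)w$.

Database $n\in[d-1]$ sends
\begin{align}
A_{n,i}=\sum_{j=1}^{P_0}\Theta_{ij}^{(n)}I^{(n-1)}w_j,\qquad i\in[k'],
\end{align}
which does not involve $z_n$. Database $d$ sends $I^{(d-1)}w_j$ for all $j$, which does not involve $z_d$. From the latter, the reader computes $Y^{(d-1)}$. By \eqref{car},
\begin{align}
\iota_{z_n}^{[n]}\Theta_{ij}^{(n)}+\Theta_{ij}^{(n)}\iota_{z_n}^{[n]}=\Theta_{ij}^{(n-1)}.
\end{align}
Applying this identity to $I^{(n-1)}w_j$ and summing over $j$ gives
\begin{align}
Y_i^{(n-1)}=\iota_{z_n}^{[n]}A_{n,i}+Y_i^{(n)}.
\end{align}
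The reader uses this for $n=d-1,\dotsc,1$ and obtains $F(z)w$.

The vector $A_{n,i}$ has its $n$th factor in $\Lambda^{t+1}$ and its other factors in $\Lambda^t$. It therefore has $\ell(K-t)/(t+1)$ coordinates. The vector $I^{(d-1)}w_j$ lies in a coordinate subspace determined by $z_1,\dotsc,z_{d-1}$, of dimension $\binom{K-1}{t-1}^{d-1}=\ell(t/K)^{d-1}$. Only these coordinates are sent. The total length divided by $P_0\ell$ is
\begin{align}
(d-1)\rho\,\frac{K-t}{t+1}+\left(\frac tK\right)^{d-1}
\xrightarrow{K\to\infty}(d-1)\rho\left(\frac1\mu-1\right)+\frac\rho\mu=\phi_d(\rho).
\end{align}
For general $\ell$, pad the subpackets to a multiple of $\binom Kt^{d-1}$ and apply the procedure block by block. Letting $K$ grow sufficiently slowly with $\ell$ proves the lemma.
\end{proof}

\subsection{General Schemes}

We now prove Theorem~\ref{ach}. We use replicated secret sharing \cite{ISN}. To \emph{share} an element $y$ of a finite abelian group, draw $y^{(1)},\dotsc,y^{(N)}$ uniformly subject to $\sum_ay^{(a)}=y$, and give database $n$ all $y^{(a)}$ with $a\neq n$. What one database receives is uniform for every $y$. In each scheme, a user sends only independent sharings made with its own randomness. Hence, the privacy condition holds and no shared secret is used.

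In all cases, user $u$ shares the indicator vector of $X_u$ in $\mathbb Z_{M+1}^P$. Let $z_a$ be the sum over all users of the $a$th shares. Then, $\sum_az_a$ is the count vector, and database $n$ knows all $z_a$ except $z_n$. Databases 1 and 2 include the $z_a$ that they know in their answers, so the reader learns $z$. With ties broken by index, $J$ is a function of $z$. Let $R(z)$ be the $k'\times P$ matrix that selects the positions in $J$. These messages, and the shares of $E_u$ used below, have lengths independent of $\ell$. They do not affect the limiting costs.

\medskip
\textbf{Case 1:} The uploads are dense, and each piece of the model is held by $N-1$ databases.

\emph{Initialization:} The model is shared as $W=\sum_aW^{(a)}$. This is secure, and each database stores $(N-1)L$ symbols.

\emph{Writing Phase:} User $u$ shares $\Delta_u$, and each database holding $W^{(a)}$ adds $\Delta_u^{(a)}$ to it. The pieces now sum to $W'$. The limiting writing cost is $N(N-1)$.

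\emph{Reading Phase:} Fix $a$. The $N-1$ databases holding $W^{(a)}$ all know $z_a$, so they can treat it as a constant. Each of them misses exactly one of the other $N-1$ coordinates of $z$. By Lemma~\ref{read} with $d=N-1$, they deliver $R(z)W^{(a)}$. The reader sums over $a$ and obtains $W'_J$. The limiting reading cost is $N\phi_{N-1}(r')$.

\medskip
\textbf{Case 2:} The uploads are sparse, and each piece of the model is held by $N-2$ databases.

\emph{Initialization:} For the two-element sets $e\subseteq[N]$, draw pieces $W^{(e)}$ uniformly subject to $\sum_eW^{(e)}=W$. Piece $W^{(e)}$ is stored at the databases outside $e$. Each database stores $\binom{N-1}2$ pieces and misses at least one, so the storage is secure.

\emph{Writing Phase:} User $u$ shares $E_u\in\F_q^{P\times k}$ and $V_u$ separately, at limiting cost $N(N-1)r$. As in the usual multiplication of replicated shares \cite{Mau},
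\begin{align}
\Delta_u=\sum_{a=1}^N\sum_{b=1}^NE_u^{(a)}V_u^{(b)}.
\end{align}
For each pair $(a,b)$, fix a two-element set $e(a,b)\supseteq\{a,b\}$. Every database outside $e(a,b)$ knows $E_u^{(a)}V_u^{(b)}$ and adds it to $W^{(e(a,b))}$. The copies of each piece remain identical, and the pieces sum to $W'$.

\emph{Reading Phase:} Fix $e$. The $N-2$ databases holding $W^{(e)}$ all know $z_a$ for $a\in e$, and each misses exactly one of the other coordinates. By Lemma~\ref{read} with $d=N-2$, they deliver $R(z)W^{(e)}$. The reader sums over $e$. The limiting reading cost is $\binom N2\phi_{N-2}(r')$.

\medskip
\textbf{Case 3:} The uploads are sparse, and they are stored without being merged into the model.

\emph{Initialization:} The model is shared as in case 1.

\emph{Writing Phase:} The users send the messages of case 2, and the databases keep them. For each $a$, the $N-1$ databases other than $a$ now hold
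\begin{align}
w^{(a)}=\big(W^{(a)},V_1^{(a)},\dotsc,V_M^{(a)}\big),
\end{align}
which consists of $P_0=P(1+Mr)$ subpackets.

\emph{Reading Phase:} Enlarge $z_a$ by appending $E_1^{(a)},\dotsc,E_M^{(a)}$. The reader again receives $z$ from databases 1 and 2. The matrix
\begin{align}
F(z)=R(z)\begin{bmatrix}I_P&E_1&\cdots&E_M\end{bmatrix}
\end{align}
is a function of $z$, and $\sum_aF(z)w^{(a)}=W'_J$. Applying Lemma~\ref{read} with $d=N-1$ to each $w^{(a)}$ gives the third row of Table~\ref{tab}. This completes the proof of Theorem~\ref{ach}.

\begin{remark}
Cases 1 and 2 preserve the form of the storage, so they can be repeated for any number of rounds with the same guarantees against each database. In the single round considered here, they also withstand a reader who cooperates with one database. Given the view of database $n$, the counts determine $z_n$, and the updated pieces that it misses are uniform subject to all pieces summing to $W'$. The pair therefore learns nothing beyond the counts and $W'$. Case 3 has neither property: its storage grows with each round, and its readers learn the sets $X_u$.
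\end{remark}

\section{Converse}\label{converse}

In this section, we prove Theorem~\ref{conv}. We fix a scheme, and assume that $r\leq1/2$ and $Mr\geq2N^2$.

\subsection{Recovering the Whole Model from Few Answers}

Let
\begin{align}
h=\left\lfloor\frac1r\right\rfloor,\qquad Q=\left\lfloor\frac{Mr}{4N}\right\rfloor\geq1,\qquad m=Qh,\qquad g=2Q+N.
\end{align}
Fix $h$ disjoint \emph{blocks} of $k$ positions each. Since $h\geq2$ and $r>1/(h+1)$, we have $hk\geq2P/3$.

We call users $1,\dotsc,m$ the \emph{writers}. A \emph{profile} $x\in[h]^m$ assigns a block to each writer as its set of positions. It is \emph{balanced} if no block is assigned to more than $2Q$ writers. Balanced profiles exist, since $m=Qh$. We call the other users \emph{voters}, and divide them into $N-1$ groups of sizes $M_n\geq g/r$. There are enough users for this, because
\begin{align}
r\left(m+(N-1)\left\lceil\frac gr\right\rceil\right)\leq Q+(N-1)(g+1)=(2N-1)Q+N^2-1\leq Mr.
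\end{align}
Let $\mathbf G_n=(G_{1,n},\dotsc,G_{m,n})$ denote the messages of the writers to database $n$.

\begin{lemma}\label{grid}
Let $K_1,\dotsc,K_{N-1}$ be positive integers with product $\Pi\geq1/r'$. There are functions $\mathbf A_n=\mathbf A_n(S_n,\mathbf G_n)$, $n\in[N-1]$, with values of length $(\Pi/K_n)D_n$, and a function $\Phi$, such that
\begin{align}\label{Phi}
W+\sum_{u=1}^m\Delta_u=\Phi(\mathbf A_1,\dotsc,\mathbf A_{N-1},S_N,\mathbf G_N).
\end{align}
This holds for every $W$, every balanced profile, all values of the writers, and all realizations of the storage and of the writers' messages that have positive probability for them.
\end{lemma}

\begin{proof}
Since $\Pi k'\geq P$, we can partition $[P]$ into possibly empty cells $T_i$ of size at most $k'$, indexed by $i\in[K_1]\times\dots\times[K_{N-1}]$. For $a\in[K_n]$, let $\Sigma_{n,a}$ be the union of the cells with $i_n=a$.

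We give group $n$ one alternative for each $a\in[K_n]$. In alternative $a$, the group casts $g$ votes for each position of $\Sigma_{n,a}$, and spreads the rest of its $M_nk\geq gP$ votes over $[P]$ as evenly as possible. Since $M_n\geq2g$, each position receives at most
\begin{align}
g+\lceil M_nr\rceil\leq\lfloor M_n/2\rfloor+\lceil M_n/2\rceil=M_n
\end{align}
votes from the group. List these votes with equal positions next to each other, and deal them out cyclically to the $M_n$ voters. Each voter gets $k$ distinct positions, so the alternative consists of valid sets. All values of the voters are zero.

Suppose that each group $n$ uses alternative $i_n$ and that the profile is balanced. A position in $T_i$ belongs to all $N-1$ sets $\Sigma_{n,i_n}$, and any other position belongs to at most $N-2$ of them. This gives the former an advantage of at least $g$ votes. The evenly spread votes reduce the advantage by at most $N-1$, and the writers reduce it by at most $2Q$. Since $g>2Q+N-1$ and $|T_i|\leq k'$, we have $T_i\subseteq J$ however ties are broken.

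Next, we fix the messages of the voters. For a voter $u$ in group $n$, choose one value in the support of $G_{u,n}$. By privacy, this support is the same for all inputs. Hence, for each alternative, we can complete the chosen value to a message tuple that has positive probability under that alternative. We fix these tuples once and for all. Because there is no shared secret, any combination of them with a possible storage and possible messages of the writers has positive probability. The decoder is thus correct for every $i$, and returns the left side of \eqref{Phi} on $T_i$.

For $n\in[N-1]$, the answer of database $n$ does not depend on $i_n$. Let $\mathbf A_n$ be the list of its answers for the $\Pi/K_n$ choices of the other coordinates of $i$. The answers of database $N$ for all $i$ are functions of $(S_N,\mathbf G_N)$. The function $\Phi$ runs the decoder for every $i$ and assembles the cells.
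\end{proof}

Fix a balanced profile, zero values, and possible messages for the writers, and let $W$ be uniform. Security and \eqref{Phi} give
\begin{align}\label{first}
L=H(W|S_N)\leq H(\mathbf A_1,\dotsc,\mathbf A_{N-1})\leq\sum_{n=1}^{N-1}\frac\Pi{K_n}D_n.
\end{align}

\subsection{The Effect of Short Uploads}

Security has removed database $N$ from \eqref{first}. We now show that if the uploads to database $N$ are short, then the contribution of database $N-1$ is divided by $Q$. Write
\begin{align}
\alpha=\mathbf A_{N-1},\qquad\beta=(\mathbf A_1,\dotsc,\mathbf A_{N-2}),
\end{align}
and let $|\alpha|$ and $|\beta|$ be their lengths in symbols.

\begin{lemma}\label{walk}
In the setting of Lemma~\ref{grid},
\begin{align}\label{second}
\frac L3\leq U_N+|\beta|+\frac{|\alpha|+|\beta|}Q.
\end{align}
\end{lemma}

\begin{proof}
Fix $W=0$ and a possible realization of the storage. A \emph{state} consists of the values and all the messages of the $m$ writers. Both $\alpha$ and $\beta$ are functions of the state, and $\alpha$ depends on it only through $\mathbf G_{N-1}$. For a balanced profile $x$, let $p_x$ be the distribution of the state when the values are independent and uniform.

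\emph{Choosing a writer:} Under $p_x$, define
\begin{align}
\eta(x,u)=I(V_u;\alpha,\beta|\mathbf G_N).
\end{align}
By privacy and the independence of the users, $V_1,\dotsc,V_m,\mathbf G_N$ are mutually independent. It follows that
\begin{align}\label{resid}
H(V_u|\alpha,\beta,\mathbf G_N)=k\ell-\eta(x,u),
\end{align}
and that
\begin{align}
\sum_{u=1}^m\eta(x,u)\leq\sum_{u=1}^mI(V_u;\alpha,\beta|\mathbf G_N,V_1,\dotsc,V_{u-1})\leq|\alpha|+|\beta|.
\end{align}
Thus, the average of $\eta$ over all pairs $(x,u)$ with $x$ balanced is at most $(|\alpha|+|\beta|)/m$. Put two pairs in the same class if they have the same $u$ and their profiles agree outside coordinate $u$. The same bound holds for the average over some class $(x^1,u),\dotsc,(x^s,u)$. Since $s\leq h$ and $m=Qh$,
\begin{align}\label{small}
\sum_{t=1}^s\eta(x^t,u)\leq\frac{|\alpha|+|\beta|}Q.
\end{align}
The blocks $x_u^1,\dotsc,x_u^s$ are distinct. A block is missing from this list only if it is assigned to $2Q$ of the other writers, and there are at most $(m-1)/(2Q)<h/2$ such blocks. Hence, $s>h/2$, and
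\begin{align}\label{cover}
sk\ell\geq L/3.
\end{align}

\emph{Moving the writer:} We construct a Markov chain of states $Z_1,\tilde Z_1,Z_2,\dotsc,\tilde Z_s,Z_{s+1}$. Draw $Z_1$ from $p_{x^1}$, and perform the following two steps for $t=1,\dotsc,s$.
\begin{enumerate}
\item Draw $\tilde Z_t$ from $p_{x^t}$, conditioned on $(\alpha,\beta,\mathbf G_N)$ having the value that it has in $Z_t$.
\item To obtain $Z_{t+1}$ from $\tilde Z_t$, keep the values and messages of all writers other than $u$, and keep $G_{u,N-1}$. If $t<s$, give writer $u$ the block $x_u^{t+1}$ and fresh uniform values. If $t=s$, give it the block $x_u^s$ and zero values. Draw its other messages from its message distribution for this new input, conditioned on the kept $G_{u,N-1}$.
\end{enumerate}
If $Z_t$ has distribution $p_{x^t}$, then so does $\tilde Z_t$. In $\tilde Z_t$, the message $G_{u,N-1}$ is independent of the other writers, and by privacy it has the distribution that it would have under any input. Therefore, step 2 is well defined, and $Z_{t+1}$ has distribution $p_{x^{t+1}}$ for $t<s$. The messages in $Z_{s+1}$ have positive probability for their inputs, whose profile is $x^s$. Thus, \eqref{Phi} holds in every state of the chain. Moreover, neither step changes $\alpha$ or the messages $G_{v,N}$ with $v\neq u$.

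\emph{The entropy absorbed by the other writers:} Let $\Omega_t$ be the sum of the updates of the writers other than $u$ in state $Z_t$. Let $\delta_t$ be the value of $V_u$ in $Z_t$ minus its value in $\tilde Z_t$. By \eqref{Phi}, step 1 preserves the sum of the updates of all writers. It therefore increases the sum over the other writers by $\delta_t$ on block $x_u^t$, and leaves it unchanged elsewhere. Step 2 does not affect the other writers. Since the blocks are disjoint, $\Omega_{s+1}-\Omega_1$ and $(\delta_1,\dotsc,\delta_s)$ determine each other. Consequently,
\begin{align}
H(\Omega_{s+1}|Z_1)&=H(\delta_1,\dotsc,\delta_s|Z_1)\\
&\geq\sum_{t=1}^sH(\delta_t|Z_1,\tilde Z_1,\dotsc,\tilde Z_{t-1},Z_t)\\
&=\sum_{t=1}^s\big(k\ell-\eta(x^t,u)\big)\label{copy}\\
&\geq\frac L3-\frac{|\alpha|+|\beta|}Q.\label{lower}
\end{align}
For \eqref{copy}, note that given the past, $\delta_t$ and the value of $V_u$ in $\tilde Z_t$ determine each other. That value is drawn from the conditional distribution of $V_u$ given $(\alpha,\beta,\mathbf G_N)$ under $p_{x^t}$, so \eqref{resid} applies. Inequality \eqref{lower} follows from \eqref{small} and \eqref{cover}.

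On the other hand, writer $u$ has zero values in $Z_{s+1}$. By \eqref{Phi}, $\Omega_{s+1}$ is a function of the value of $(\alpha,\beta,\mathbf G_N)$ in that state. Of these variables, only $\beta$ and $G_{u,N}$ can differ from their values in $Z_1$. Hence,
\begin{align}
H(\Omega_{s+1}|Z_1)\leq|\beta|+U_N.
\end{align}
Together with \eqref{lower}, this proves the lemma.
\end{proof}

\subsection{Choice of the Parameters}

Inequalities \eqref{first} and \eqref{second} hold for every numbering of the databases. Averaging over all numberings replaces each $D_n$ by $C_RL/N$ and $U_N$ by $C_WL/N$. Using $1+1/Q\leq2$, we obtain
\begin{align}
1&\leq\frac{C_R}N\sum_{n=1}^{N-1}\frac\Pi{K_n},\label{avg1}\\
\frac13-\frac{C_W}N&\leq\frac{C_R}N\left(2\sum_{n=1}^{N-2}\frac\Pi{K_n}+\frac\Pi{QK_{N-1}}\right).\label{avg2}
\end{align}

Let $\tau_1,\dotsc,\tau_{N-1}\geq1$ be real numbers with product $1/r'$. Start with $K_n=\lfloor\tau_n\rfloor$, and replace floors by ceilings one at a time until $\Pi\geq1/r'$. Each replacement at most doubles $\Pi$, so we end with $\Pi\leq2/r'$. Since also $K_n\geq\tau_n/2$,
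\begin{align}\label{round}
\frac\Pi{K_n}\leq\frac4{r'\tau_n},\qquad n\in[N-1].
\end{align}
Taking all $\tau_n=\kappa_1$ in \eqref{avg1} gives $1\leq4C_R/(r'\kappa_1)$, which is \eqref{conv1}.

Now, assume that $C_W\leq N/6$, and let
\begin{align}
\kappa=\min\left\{\left(\frac Q{r'}\right)^{\frac1{N-1}},\left(\frac1{r'}\right)^{\frac1{N-2}}\right\},\qquad
\tau_1=\dots=\tau_{N-2}=\kappa,\qquad\tau_{N-1}=\frac1{r'\kappa^{N-2}}.
\end{align}
By the definition of $\kappa$, all $\tau_n$ are at least one and $Q\tau_{N-1}\geq\kappa$. Then, \eqref{avg2} and \eqref{round} give
\begin{align}
\frac16\leq\frac{C_R}N\cdot\frac{4(2N-3)}{r'\kappa}\leq\frac{8C_R}{r'\kappa}.
\end{align}
Finally, $Q\geq Mr/(8N)$, and $8N\leq5^{N-1}$ for $N\geq3$. Hence, $\kappa\geq\kappa_2/5$ and $C_R\geq r'\kappa/48\geq r'\kappa_2/240$. This proves \eqref{conv2} and completes the proof of Theorem~\ref{conv}.

\section{Conclusions}

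We studied the query-free delivery of the most popular subpackets in private FL when the users share no secret. Under perfect privacy and zero error, with a fixed number of non-communicating databases, $r\leq1/2$, $Mr\geq2N^2$ and long subpackets, we determined the order of the minimum reading cost for both dense and sparse writing budgets. With many users, the exponent of $r'$ is $1-1/(N-1)$ in the first case and $1-1/(N-2)$ in the second, compared with $1$ under a shared permutation. We have not determined the optimal dependence of the constants on $N$, the behavior for writing budgets between $N/6$ and $N(N-1)$, or the exponents for colluding databases. It is also open whether the same exponents can be achieved with short subpackets.

\end{document}
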